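\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}[section]

\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\sck}{\mathrm{sc}_k}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\one}{\mathbf{1}}

\title{Online Packing of Angle Restricted Vectors\\ with Constant Advice}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study deterministic online vector packing when the coordinates of each vector are within a fixed factor $\rho$ of one another. In two dimensions, this confines the vectors to a cone of angle $\gamma<\pi/2$ around the diagonal, for which Nilsson and Vujovic obtained asymptotic competitive ratios between $2$ and $5/2$ with logarithmic advice. We give a strategy with asymptotic ratio $25/16+\epsilon$ for every fixed dimension $D$ and every fixed $\rho$. The length of its advice depends only on $D$, $\rho$, and $\epsilon$. We prove that $25/16$ is optimal for constant advice whenever $D\geq4$ and $\rho>3/2$. For every $D\geq2$ and $\rho>1$, we also prove lower bounds of $3/2$ with logarithmic advice and $8/5$ without advice. In two dimensions, the best ratio with constant advice therefore jumps at $\gamma=0$ and then stays between $3/2$ and $25/16$ for all $0<\gamma<\pi/2$.
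\end{abstract}

\section{Introduction}\label{sec:intro}

In bin packing, items of size at most one are to be distributed over as few unit bins as possible. An online strategy must place each item before it sees the next, and it is judged by its asymptotic competitive ratio. The ratio $1.57829$ can be achieved~\cite{ah}, and no ratio below $1.54278$ can~\cite{lb1d}.

In vector packing, the items are vectors in $[0,1]^D$ and a bin has capacity one in each coordinate. This problem is considerably harder. {\sc FirstFit} has ratio $D+7/10$~\cite{ggjy}, a nearly linear dependence on $D$ is unavoidable~\cite{acks,truly,bc}, and the optimal deterministic ratio exceeds $2$ already for $D=2$~\cite{card}.

Better ratios are possible if an oracle supplies a little {\em advice\/} about the input. In one dimension, logarithmic advice gives the ratio $3/2$~\cite{bkll}, and constant advice even gives $1.47012+\epsilon$~\cite{adkrr}. Nilsson and Vujovic~\cite{nv} studied two dimensions and introduced {\em angle restricted\/} inputs, whose vectors lie in a cone of angle $\gamma$ centered on the diagonal. With logarithmic advice, their guarantee jumps from the one-dimensional value to $2$ as soon as $\gamma>0$, and it climbs to $5/2$ as the cone widens. We ask whether the jump and the climb belong to the problem or only to these strategies, and what an angle restriction is worth in higher dimensions.

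\subsection{Our Results}

The jump belongs to the problem, but the climb essentially does not. Call a vector {\em $\rho$-restricted\/} if its largest coordinate is at most $\rho$ times its smallest. In Section~\ref{sec:narrow}, we show that for every $D\geq2$ and $\rho>1$, deterministic strategies have ratio at least $8/5$ without advice and at least $3/2$ with logarithmic advice. Both bounds exceed what is achievable in one dimension.

Our two main results follow. In Section~\ref{sec:strategy}, we give a $(25/16+\epsilon)$-competitive strategy with constant advice for every fixed $D$ and $\rho$. It improves both the ratio and the advice bound of~\cite{nv}, the best we know of, for every fixed $0<\gamma<\pi/2$. In Section~\ref{sec:tight}, we show that no deterministic strategy with constant advice beats $25/16$ when $D\geq4$ and $\rho>3/2$. In the remaining cases, including $D=2$, a gap of $1/16$ is left. Our strategy does not apply to unrestricted vectors.

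We build on several earlier ideas. Reserving space according to advice goes back to Boyar {\em et al.}~\cite{bkll}, and we use the $k$-scaled vectors of~\cite{nv}. Advice in the form of proportions appears in~\cite{adkrr}, and bins are opened in batches with a fixed profile in~\cite{aks}. Bansal, Eli\'a\v{s}, and Khan~\cite{bek} obtained their offline approximations by separating bins with slack, which tolerate rounding, from bins with two items, which require matching. The additional difficulty online is that a strategy cannot tell which kind of bin a vector comes from, and this is the source of the constant $25/16$. Our lower bounds force exact sums by means of two coordinates, as in offline hardness proofs~\cite{ray,woeginger}. The tight bound also adapts the adversary of Pena and Borodin~\cite{pb} for parallel online matching algorithms, and it uses a property of rectangles discovered by Chen, Pach, Szegedy, and Tardos~\cite{cpst}.

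\section{Preliminaries}\label{sec:prel}

Inequalities between vectors are coordinatewise, and $\one$ is the all-ones vector. A set of vectors {\em fits\/} in a bin if its sum is at most $\one$. An input is a finite sequence $\sigma$ of $\rho$-restricted vectors in $(0,1]^D$. For $D=2$, a vector has its angle in $[\pi/4-\gamma/2,\pi/4+\gamma/2]$ precisely when it is $\rho$-restricted for
\[
\rho=\tan(\pi/4+\gamma/2).
\]
Hence, $0<\gamma<\pi/2$ corresponds to $1<\rho<\infty$. Repeating a coordinate affects neither this restriction nor which sets fit, so lower bounds carry over to higher dimensions.

All strategies are deterministic. We write $|A(\sigma)|$ for the number of bins that a strategy $A$ uses and $|\OPT(\sigma)|$ for the minimum possible number. The strategy has {\em competitive ratio\/} $R$ if $|A(\sigma)|\leq R\,|\OPT(\sigma)|+C$ for all $\sigma$, where $C$ is independent of~$\sigma$.

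We use the advice-on-tape model~\cite{bkkkm}, in which the strategy may read bits written by an oracle that knows $\sigma$. The advice is {\em logarithmic\/} if $O(\log|\sigma|)$ bits are read, and {\em constant\/} if the number of bits read is bounded independently of $\sigma$. All constants may depend on $D$, $\rho$, and the accuracy~$\epsilon$.

A strategy that reads at most $\beta$ bits gives rise to $K=2^\beta$ strategies without advice, one for each bit string; see~\cite{fgks,pb}. We call them its {\em runs}. If incorrect advice leaves a run without a legal move, we let it open a new bin. A lower bound that holds for all runs on the same input holds for the strategy.

\section{Lower Bounds for Narrow Cones}\label{sec:narrow}

Let $D=2$ and $\rho>1$, and let $n$ be large. The vector with {\em size\/} $c$ and {\em label\/} $\ell$ is $(c+\zeta\ell,\,c-\zeta\ell)$. All labels below are bounded in terms of $n$, so we can fix $\zeta>0$ in advance such that all vectors are $\rho$-restricted and lie in $(0,1]^2$. A set of total size greater than one never fits. A set of total size exactly one fits if and only if its labels sum to zero.

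Consider first a strategy without advice that has ratio $R$. We release $3n$ vectors of size $1/4$ with labels $3^1,\ldots,3^{3n}$. No bin holds four of them, so we can divide them into $n$ triples none of which lies in a single bin. (List the vectors bin by bin and group the positions $i$, $i+n$, $i+2n$.) For each triple, we release a vector of size $1/4$ that completes it to a {\em quadruple\/} with label sum zero. At this point, $n$ bins are optimal.

Suppose that a combination of the $4n$ labels with coefficients in $\{-1,0,1\}$ vanishes. Written in terms of $3^1,\ldots,3^{3n}$, it has integer coefficients of absolute value at most $2$. These must all be zero, since the highest nonzero term would dominate the others. Hence, the original coefficients are constant on every quadruple. It follows that four labels sum to zero only if they form a quadruple, and that different pairs have different label sums.

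In particular, no bin of the strategy holds four vectors. If $x$ bins hold one vector and $y$ bins hold two or three, then
\[
x+3y\geq4n\qquad\text{and}\qquad x+y\leq Rn+C.
\]
Each vector shares a bin or a quadruple with at most five others. By Dirac's theorem on Hamiltonian cycles, we can therefore split the $4n$ vectors into pairs that share neither. For each pair, we release a vector of size $1/2$ that completes the label sum to zero. Now $2n$ bins are optimal. No two new vectors fit together, and none fits in any of the $y$ bins, so $y+2n\leq2Rn+C$. Altogether,
\[
4n\leq(x+y)+2y\leq(5R-4)n+3C,
\]
which proves our first theorem.

\begin{theorem}\label{thm:noadvice}
For $D\geq2$ and $\rho>1$, every strategy without advice has competitive ratio at least $8/5$ on $\rho$-restricted vectors.
\end{theorem}

A similar input limits the power of advice.

\begin{theorem}\label{thm:threehalves}
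For $D\geq2$ and $\rho>1$, every strategy with logarithmic advice has competitive ratio at least $3/2$ on $\rho$-restricted vectors, even if all coordinates are at most $1/2$.
\end{theorem}
\begin{proof}
Release $2n$ vectors of size $1/3$ with labels $2^1,\ldots,2^{2n}$. Draw a perfect matching of $\{1,\ldots,2n\}$ uniformly at random, and for each edge $\{i,j\}$ release a vector of size $1/3$ and label $-2^i-2^j$. For small $\zeta$, all coordinates are at most $1/2$. The optimum is $n$. Since binary representations are unique, only the $n$ intended triples fit. A run that forms $g$ of them uses at least $(3n-g)/2$ bins.

After the first $2n$ vectors, a run has formed at most $n$ disjoint pairs, which do not depend on the matching. Any given $g$ of these belong to the matching with probability $\prod_{i=1}^{g}(2n-2i+1)^{-1}\leq1/g!$. The run thus forms at least $g$ triples with probability at most $2^n/g!$. There are $n^{O(1)}$ runs, so for any $\epsilon>0$ and large $n$, some matching makes every run form fewer than $\lceil\epsilon n\rceil$ triples.
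\end{proof}

\section{A Strategy with Constant Advice for Angle Restricted Vectors}\label{sec:strategy}

Fix $D$, $\rho$, and a small $0<\delta\leq1/2$ such that $1/\delta$ is an integer.

\subsection{Removing the Short Vectors}

A vector $v$ is {\em short\/} if $\|v\|_\infty<\delta^2$ and {\em long\/} otherwise. The {\em direction\/} $w$ of a short vector $v$ is obtained from $v/\|v\|_\infty$ by rounding each coordinate up to an integer power of $1+\delta$. Thus,
\begin{equation}\label{eqn:direction}
v\leq\|v\|_\infty\,w\leq(1+\delta)v.
\end{equation}
The possible directions form a finite set $W\subseteq[1/\rho,1]^D$.

A {\em container\/} of direction $w$ is the long, $\rho$-restricted vector $\delta w$. By~(\ref{eqn:direction}), it has room for short vectors of direction $w$ whose max-norms sum to at most $\delta$. We keep one current container for each direction that has appeared. When an arriving short vector would take the sum above $\delta$, we start a new one. Each container is packed as a single vector at the moment it is started. This converts $\sigma$ online into a sequence $\sigma'$ of long vectors, and every packing of $\sigma'$ yields a packing of $\sigma$. The loss is bounded by a standard linear programming argument; cf.~\cite{ck}.

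\begin{lemma}\label{lem:short}
$|\OPT(\sigma')|\leq(1+4D\delta)\,|\OPT(\sigma)|+|W|+1$.
\end{lemma}
\begin{proof}
Take an optimal packing of $\sigma$, with $m$ bins. Let $t_{j,w}$ be the sum of the max-norms of the short vectors of direction $w$ in bin $j$, and let $t_w=\sum_jt_{j,w}$. Then $\sum_wt_w\leq Dm$. Let $F_j$ be $\one$ minus the sum of the long vectors in bin $j$. By~(\ref{eqn:direction}), the values $z_{j,w}=t_{j,w}/(\delta+\delta^2)$ solve the system
\[
z\geq0,\qquad \sum_jz_{j,w}=\frac{t_w}{\delta+\delta^2}\ \text{ for all }w,\qquad \sum_wz_{j,w}\,\delta w\leq F_j\ \text{ for all }j.
\]
Replace $z$ by a vertex of this polytope, which has at most $|W|+Dm$ nonzero entries. Bin $j$ has room for $\lfloor z_{j,w}\rfloor$ containers of each direction $w$, in addition to its long vectors. There are at most $t_w/(\delta-\delta^2)+1$ containers of direction $w$, so the number left over is at most
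\[
\sum_w\Big(\frac{2t_w}{1-\delta^2}+1\Big)+|W|+Dm\leq4Dm+2|W|.
\]
We pack these into new bins, $1/\delta$ to a bin.
\end{proof}

\subsection{The Strategy}

Every coordinate in $\sigma'$ is at least $\mu=\delta^2/\rho$, so a bin holds at most $1/\mu$ vectors. Fix an even integer $k\geq1/\mu^2$. As in~\cite{nv}, let $\sck(v)$ be $v$ with each coordinate rounded up to a multiple of $1/k$. We call $\sck(v)$ the {\em type\/} of $v$. A {\em pattern\/} is a nonempty multiset of types that fits in a bin. The sets $\TT$ of types and $\PP$ of patterns have constant size. The next lemma is the main benefit of the angle restriction.

\begin{lemma}\label{lem:subset}
If a set of vectors from $\sigma'$ fits in a bin, then the types of any nonempty proper subset form a pattern.
\end{lemma}
\begin{proof}
Omitting a vector frees at least $\mu$ in every coordinate. Rounding the others adds at most $1/(\mu k)\leq\mu$.
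\end{proof}

Let $n=|\sigma'|$, and let $n_\tau$ be the number of vectors of type $\tau$. A {\em plan\/} assigns a real weight $x_P\geq0$ to each pattern $P$ so that
\[
s_\tau=\sum_{P\in\PP}P_\tau x_P\leq n_\tau\qquad\text{for all }\tau\in\TT,
\]
where $P_\tau$ is the multiplicity of $\tau$ in $P$. We think of a plan as $|x|=\sum_Px_P$ bins that together offer $s_\tau$ {\em slots\/} of type $\tau$. Note that $|x|\leq n$. The fraction of type $\tau$ left without a slot is $q_\tau=1-s_\tau/n_\tau$, with $q_\tau=1$ if $n_\tau=0$. For quantities indexed by types, a vector used as an index stands for its type.

Let $L=\lceil(|\PP|+1)/(\delta\mu)\rceil$. The oracle selects a plan and an {\em offset\/} $g_\tau\in\{0,\ldots,L-1\}$ for every type. The advice consists of the offsets and the integers
\[
f_\tau=\lceil Lq_\tau\rceil\quad(\tau\in\TT),\qquad y_P=\lceil Lx_P/n\rceil\quad(P\in\PP).
\]
All these numbers lie between $0$ and $L$, so $(2|\TT|+|\PP|)\lceil\log_2(L+1)\rceil$ bits suffice.

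A {\em batch\/} consists of $y_P$ bins for each pattern $P$, each divided into slots according to $P$. The $i$th vector of type $\tau$ is {\em free\/} if $(i+g_\tau)\bmod L<f_\tau$, and it is {\em planned\/} otherwise. Our strategy $A_\delta$ handles each vector $v$ of $\sigma'$ as follows.
\begin{itemize}
\item If $v$ is planned, it goes to an unused slot of its type. If there is no such slot, a new batch is opened first.
\item If $v$ is free, it goes to the first bin that contains just one vector, also free, with which it fits. If there is no such bin, it gets a new bin outside the batches. This test uses the exact coordinates.
\end{itemize}
A planned vector of type $\tau$ can occur only if $s_\tau>0$, and then every batch has a slot for it.

\subsection{The Analysis}

Fix an optimal packing of $\sigma'$, with $m$ bins. We call one of its bins a {\em pair\/} if it holds exactly two vectors and {\em crowded\/} if it holds at least three. The {\em value\/} of a plan is
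\[
\Phi(x)=|x|+\sum_\tau(n_\tau-s_\tau)-\frac12\sum_{\text{pairs }\{u,v\}}q_uq_v.
\]
A plan is {\em regular\/} if $q_u=0$ whenever $\{u,v\}$ is a pair of two vectors of the same type.

\begin{lemma}\label{lem:realize}
For every regular plan $x$, there are offsets with which $A_\delta$ uses at most $\Phi(x)+\delta m+O(1)$ bins.
\end{lemma}
\begin{proof}
At most $s_\tau+L$ vectors of type $\tau$ are planned. If $s_\tau>0$, then a batch has at least $\max\{1,Ls_\tau/n\}$ slots of this type. When the last batch is opened, all earlier slots of some such type are in use, so there are at most $n/L+L+1$ batches. Each has at most $L|x|/n+|\PP|$ bins. The batches therefore account for at most $|x|+|\PP|n/L+O(1)$ bins.

The number of free vectors is at most $\sum_\tau(n_\tau-s_\tau)+n/L+|\TT|L$. Let $F$ be the number of pairs whose vectors are both free. The two vectors of such a pair cannot both end up alone in their bins, since the later one could have joined the earlier one. Hence, at least $F$ free vectors share their bins, which saves at least $F/2$ bins.

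If the offsets are chosen independently and uniformly, then a vector $v$ is free with probability $f_v/L\geq q_v$, independently for vectors of different types. As the plan is regular, the expectation of $F$ is at least the sum of $q_uq_v$ over all pairs. Some choice of offsets attains this sum. For this choice, the number of bins is at most $\Phi(x)+(|\PP|+1)n/L+O(1)$. The claim follows from $n\leq m/\mu$ and the choice of~$L$.
\end{proof}

It remains to find a good plan. A vector from a crowded bin hinders the matching, because the strategy may confuse it with a vector of the same type from a pair. To compensate, we let the crowded bin provide a second slot of that type, at the cost of only half a bin.

\begin{lemma}\label{lem:plan}
There is a regular plan with $\Phi(x)\leq25m/16$. If all coordinates are at most $1/2$, there is one with $\Phi(x)\leq3m/2$.
\end{lemma}
\begin{proof}
Let $m_1$, $m_2$, and $m_3$ be the numbers of one-vector bins, pairs, and crowded bins. Let $o_\tau$, $p_\tau$, and $c_\tau$ count the vectors of type $\tau$ in these three kinds of bins, respectively. We build the plan in two steps.

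First, consider a crowded bin $B$, and let $\theta_v=\min\{1,p_v/c_v\}$ for $v\in B$. Split $B$ into three nonempty parts $X_1,X_2,X_3$, and let $h_i=1+\max_{v\in X_i}\theta_v$. For $\{i,j,l\}=\{1,2,3\}$, give the set $X_i\cup X_j$ the weight $(h_i+h_j-h_l)/2$. These three weights are nonnegative, since each $h_i$ lies in $[1,2]$. They cover $X_i$ with weight $h_i$, and their sum is
\[
\frac{h_1+h_2+h_3}{2}\leq\frac32+\frac12\sum_{v\in B}\theta_v.
\]
By moving weight to subsets and discarding empty sets, we arrange that each $v\in B$ is covered with weight exactly $1+\theta_v$. All sets used give patterns by Lemma~\ref{lem:subset}. Summing over the crowded bins, we obtain a plan with $s_\tau=c_\tau+\min\{c_\tau,p_\tau\}$. Writing $e_\tau=s_\tau-c_\tau$, we have
\begin{equation}\label{eqn:invariant}
\min\{c_\tau,p_\tau\}\leq e_\tau\leq p_\tau\qquad\text{and}\qquad|x|\leq\frac32m_3+\frac12\sum_\tau e_\tau.
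\end{equation}

Second, call a type {\em open\/} if $e_\tau<p_\tau$. As long as two open types, possibly equal, form a pattern, raise the weight of this pattern until one of them ceases to be open. Each unit of weight creates two slots, so~(\ref{eqn:invariant}) is maintained. The process ends after at most $|\TT|$ steps.

If the two vectors of a pair have the same type $\tau$, then in each coordinate one of them is at most $1/2$. Since $k$ is even, $\tau\leq\one/2$. Hence, $\{\tau,\tau\}$ is a pattern and $\tau$ is not open, that is, $s_\tau=c_\tau+p_\tau$. We return to these types at the end. By Lemma~\ref{lem:subset}, no crowded bin contains two vectors of open types, so
\begin{equation}\label{eqn:open}
\sum_{\tau\text{ open}}c_\tau\leq m_3.
\end{equation}

For $p_\tau>0$, let $\alpha_\tau=e_\tau/p_\tau$ and $r_\tau=c_\tau/p_\tau$. Then
\begin{equation}\label{eqn:q}
q_\tau=\frac{o_\tau+p_\tau-e_\tau}{o_\tau+p_\tau+c_\tau}\geq\frac{1-\alpha_\tau}{1+r_\tau}.
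\end{equation}
We have $\sum_\tau(n_\tau-s_\tau)=m_1+2m_2-\sum_\tau e_\tau$, and $\sum_\tau e_\tau$ is the sum of $\alpha_u+\alpha_v$ over all pairs. Thus, (\ref{eqn:invariant}) and~(\ref{eqn:q}) give
\begin{equation}\label{eqn:value}
\Phi(x)\leq m_1+\frac32m_3+\sum_{\text{pairs }\{u,v\}}\Big(2-\frac{G(u,v)}{2}\Big),
\end{equation}
where
\[
G(u,v)=\alpha_u+\alpha_v+\frac{(1-\alpha_u)(1-\alpha_v)}{(1+r_u)(1+r_v)}.
\]
We distinguish two cases.

If one of the two types is not open, then $\alpha_u=1$ or $\alpha_v=1$, and the pair contributes at most $3/2$ to~(\ref{eqn:value}).

If both types are open, then $r_u\leq\alpha_u<1$ and $r_v\leq\alpha_v<1$ by~(\ref{eqn:invariant}). The expression $G(u,v)$ is nondecreasing in each of $\alpha_u,\alpha_v\in[0,1]$. With $z=r_u+r_v$, we get
\[
G(u,v)\geq z+\frac{1-z+r_ur_v}{1+z+r_ur_v}\geq z+\frac{1-z}{1+z}=\frac{7-z}{8}+\frac{(3z-1)^2}{8(1+z)}\geq\frac{7-z}{8}.
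\]
The pair therefore contributes at most $25/16+(r_u+r_v)/16$.

By~(\ref{eqn:open}), the sum of $r_u+r_v$ over the pairs in the second case is at most $m_3$. Hence,
\[
\Phi(x)\leq m_1+\frac32m_3+\frac{25}{16}m_2+\frac1{16}m_3\leq\frac{25}{16}m.
\]
If all coordinates are at most $1/2$, then $\{\tau,\tau\}$ is a pattern for every type that occurs. No type is then open, and~(\ref{eqn:value}) gives $\Phi(x)\leq3m/2$.

Finally, we make the plan regular. For each type $\tau$ that occurs twice in some pair, add the weight $o_\tau$ to the pattern $\{\tau\}$, so that $q_\tau=0$. This leaves $|x|+\sum_\tau(n_\tau-s_\tau)$ unchanged. Since $\alpha_\tau=1$, the derivation of~(\ref{eqn:value}) used only $q_\tau\geq0$ for these types, so both bounds still hold.
\end{proof}

The three estimates combine to give our upper bound.

\begin{theorem}\label{thm:upper}
For every fixed $D$, $\rho$, and $\epsilon>0$, there is a polynomial time strategy with constant advice that packs every sequence $\sigma$ of $\rho$-restricted vectors into at most
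\[
\Big(\frac{25}{16}+\epsilon\Big)|\OPT(\sigma)|+C
\]
bins. The advice length and $C$ depend only on $D$, $\rho$, and $\epsilon$. If all coordinates are at most $1/2$, then $25/16$ can be replaced by $3/2$.
\end{theorem}
\begin{proof}
The oracle derives $\sigma'$ from $\sigma$ and uses the plan of Lemma~\ref{lem:plan} with the offsets of Lemma~\ref{lem:realize}. By Lemma~\ref{lem:short}, $A_\delta$ then uses at most
\[
(25/16+\delta)(1+4D\delta)\,|\OPT(\sigma)|+O(1)
\]
bins, and it suffices to take $\delta$ small. The last claim follows in the same way, because containers have coordinates at most $\delta\leq1/2$. Each vector is placed after one scan of the bins.
\end{proof}

\section{A Matching Lower Bound in Four Dimensions}\label{sec:tight}

The proof of Lemma~\ref{lem:plan} is tight when $r_u=1/3$ and $r_v=0$, that is, when there are three pairs for every crowded bin. We now construct an input with these proportions that defeats all runs of a strategy at once.

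The following lemma is essentially due to Chen {\em et al.}~\cite{cpst}, who worked with uniformly random point sets. We include a short proof of the form we need.

\begin{lemma}\label{lem:rect}
For every integer $j\geq1$ and every $0<\xi<1$, there are arbitrarily large sets $X\subseteq[0,1]^2$, with $|X|$ divisible by four, that have the following property. For every $S\subseteq X$ with $|S|\geq\xi|X|$, some axis-parallel rectangle contains exactly $j$ points of $X$, all of them in~$S$.
\end{lemma}
\begin{proof}
Let $B\geq2j/\xi$ be a multiple of four. The points are the $N=B^H$ leaves of a complete $B$-ary tree of height $H$, with first coordinates increasing from left to right. Working upwards, we define a random order on the leaves below each node. The $i$th {\em row\/} of an internal node consists of the $i$th leaf in the order of each of its $B$ children. The order of the node lists its rows one after another, each permuted uniformly and independently. This order extends those of the children. We let the second coordinates increase along the order of the root.

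The leaves below a node are consecutive in the first coordinate. Among these leaves, the first $j$ points of a row are consecutive in the second coordinate, so their bounding rectangle contains no other point. It thus suffices that, for every $S$, some row begins with $j$ points of~$S$.

Fix $S$ with $|S|\geq\xi N$. On each level, the $N/B$ rows partition $X$. Rows with fewer than $j$ points of $S$ contain at most $jN/B\leq\xi N/2$ such points in total. Hence, at least $\xi N/(2B)$ rows have $j$ or more. Conditioned on the lower levels, each of these rows independently begins with $j$ points of $S$ with probability at least $1/\binom Bj\geq2^{-B}$. The probability that no row on any level does so is at most $\exp(-2^{-B}\xi NH/(2B))$. For all large $H$, this is less than $2^{-N}$, and a union bound over $S$ completes the proof.
\end{proof}

\begin{theorem}\label{thm:tight}
For $D\geq4$ and $\rho>3/2$, every strategy with constant advice has competitive ratio at least $25/16$ on $\rho$-restricted vectors.
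\end{theorem}
\begin{proof}
We may take $D=4$. Let the strategy have $K$ runs, fix a small $\xi>0$, and let $X$ be a set of $4n$ points given by Lemma~\ref{lem:rect} for $j=K+1$. Define
\[
a=\Big(\frac12+\eta,\ \frac13-\eta,\ \frac12,\ \frac12\Big)\qquad\text{and}\qquad b=\one-a,
\]
where $\eta>0$ is so small that, in both vectors, all coordinates are positive and all coordinate ratios are strictly below $\rho$. For $1\leq i\leq2n$, a point $p\in X$, a rectangle $Q=[l_1,u_1]\times[l_2,u_2]\subseteq[0,1]^2$, and a positive integer $s\leq3n$ to be chosen later, we use the vectors
\begin{align*}
\text{small:}&& c_i&=b/2+\zeta\,(3i,\,-3i,\,0,\,0)-\zeta\one/2,\\
\text{medium:}&& a_p&=a+\zeta\,(p_1-3s,\ 3s-p_1,\ p_2,\ -p_2),\\
\text{large:}&& b_Q&=b-\zeta\,(u_1-3s,\ 3s-l_1,\ u_2,\ -l_2).
\end{align*}
Both $2a$ and $3b/2$ have a coordinate greater than one. For sufficiently small $\zeta>0$, depending only on $n$, $\eta$, and $\rho$, all these vectors are therefore valid $\rho$-restricted inputs, and they satisfy the following.
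\begin{enumerate}
\item[(i)] No bin holds three small vectors, two medium vectors, two large vectors, or a small and a large vector.
\item[(ii)] The vectors $c_i$, $c_{i'}$, and $a_p$ fit together if and only if $i+i'=s$.
\item[(iii)] The vectors $a_p$ and $b_Q$ fit together if and only if $p\in Q$.
\end{enumerate}
Indeed, with $\Delta=i+i'-s$, the last two properties follow from
\begin{align*}
c_i+c_{i'}+a_p&=\one+\zeta\,(3\Delta+p_1-1,\ -3\Delta-p_1-1,\ p_2-1,\ -p_2-1),\\
a_p+b_Q&=\one+\zeta\,(p_1-u_1,\ l_1-p_1,\ p_2-u_2,\ l_2-p_2).
\end{align*}
The input has three phases.

In the first phase, we release $c_1,\ldots,c_{2n}$. Together, the runs create at most $Kn$ bins with two small vectors. We choose $s\in\{2n+1,\ldots,2n+\lceil\sqrt n\rceil\}$ such that at most $K\sqrt n$ of these bins have index sum~$s$.

In the second phase, we release $a_p$ for every $p\in X$. A point $p$ is {\em exposed\/} in a run as long as $a_p$ is alone in its bin. The {\em signature\/} of $p$ is the set of runs in which it is currently exposed. At the end of the phase, we group the points by signature and put three quarters of each group, rounded down, into a set $V$. Then $3n-2^K\leq|V|\leq3n$, and in every run at most three quarters of the exposed points lie in~$V$.

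The third phase proceeds in rounds. Initially, all points are unmarked. As long as at least $2^K\xi\cdot4n$ points of $V$ are unmarked, at least $\xi\cdot4n$ of them have the same current signature. By Lemma~\ref{lem:rect}, some rectangle $Q$ contains $K+1$ of these points and no other point of $X$. We release $b_Q$. Each run packs it with at most one medium vector, so there is a point of $Q\cap X$ that no run uses in this round. We mark one such point. The total number $t$ of rounds satisfies
\begin{equation}\label{eqn:rounds}
t\geq3n-2^K-2^{K+2}\xi n.
\end{equation}

Let $\sigma$ be the resulting input. Offline, each large vector can join the medium vector marked in its round. All but at most $\lceil\sqrt n\rceil$ of the small vectors form disjoint pairs with index sum $s$. There are at most $n$ such pairs, so each can join its own medium vector outside $V$. Hence,
\begin{equation}\label{eqn:opt}
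|\OPT(\sigma)|\leq4n+\lceil\sqrt n\rceil.
\end{equation}

Now fix a run, and let $h\leq2n$ be the number of medium vectors that it packs with small vectors. By (ii) and the choice of $s$, at most $K\sqrt n$ of them join two small vectors. By (i), the number of bins after the second phase is thus at least
\[
4n+\frac{2n-h-K\sqrt n}{2}.
\]
At this time, $4n-h$ points are exposed, and at most $\frac34(4n-h)$ of them lie in~$V$.

Suppose that the run places $M$ large vectors in nonempty bins. By (i) and (iii), it uses up an exposed point of $Q\cap X\subseteq V$ in each such round. The point marked in that round had the same signature, so it was exposed in this run as well. It stays exposed for good, because later rectangles contain only unmarked points. The $M$ used points and these $M$ marked points are therefore distinct, lie in $V$, and were all exposed after the second phase. This gives $M\leq\frac38(4n-h)$.

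Using~(\ref{eqn:rounds}) and $h\leq2n$, the number of bins of the run is at least
\begin{align*}
5n-\frac h2-\frac{K\sqrt n}{2}+t-\frac38(4n-h)
&=\frac72n-\frac h8+t-\frac{K\sqrt n}{2}\\
&\geq\frac{25}{4}n-2^{K+2}\xi n-\frac{K\sqrt n}{2}-2^K.
\end{align*}
This holds for every run. Comparing with~(\ref{eqn:opt}) and letting $n$ grow, we find that the competitive ratio is at least $25/16-2^K\xi$. Since $\xi$ can be arbitrarily small, the theorem follows.
\end{proof}

\section{Combining the Results}\label{sec:combine}

Let $R(D,\rho)$ be the infimum of the competitive ratios of strategies with constant advice on $\rho$-restricted vectors in $D$ dimensions. Theorems~\ref{thm:threehalves}, \ref{thm:upper}, and~\ref{thm:tight} give the following.

\begin{corollary}
For all $D\geq2$ and $1<\rho<\infty$,
\[
\frac32\leq R(D,\rho)\leq\frac{25}{16},
\]
and $R(D,\rho)=25/16$ if $D\geq4$ and $\rho>3/2$. For vectors whose coordinates are at most $1/2$, the corresponding infimum is exactly $3/2$ for all $D\geq2$ and $1<\rho<\infty$.
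\end{corollary}

Together with Theorem~\ref{thm:noadvice} and the one-dimensional strategies of~\cite{adkrr,ah}, this gives the following bounds on the optimal ratio in two dimensions.
\begin{center}
\begin{tabular}{l|cc}
 & $\gamma=0$ & $0<\gamma<\pi/2$\\ \hline
no advice & at most $1.57829$ & at least $1.6$\\
constant or logarithmic advice & at most $1.47012$ & between $1.5$ and $1.5625$
\end{tabular}
\end{center}
The optimal ratio is thus discontinuous at $\gamma=0$ in both rows. Moreover, since $25/16<8/5$, constant advice is strictly more powerful than no advice for every $0<\gamma<\pi/2$.

\section{Conclusions}\label{sec:conc}

We have shown that, once the coordinate ratios are bounded by any fixed $\rho$, constant advice suffices for the ratio $25/16+\epsilon$ in any fixed dimension. The constant $25/16$ is optimal for such advice when $D\geq4$ and $\rho>3/2$. The angle and the dimension enter our upper bound only through the advice length and the additive constant. Both are large, and both grow without bound as $\gamma$ approaches~$\pi/2$.

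We have not determined $R(D,\rho)$ for $D\in\{2,3\}$ or for $\rho\leq3/2$. Our tight construction needs four coordinates to describe a rectangle, so fewer dimensions may allow a better ratio. It would also be interesting to know whether logarithmic advice can beat $25/16$ in four dimensions, and how fast the advice must grow as the cone widens.

{\small
\begin{thebibliography}{99}

\bibitem{adkrr} S.~Angelopoulos, C.~D\"urr, S.~Kamali, M.~P. Renault, and A.~Ros\'en. Online bin packing with advice of small size. {\em Theory of Computing Systems}, 62, 2018.

\bibitem{aks} S.~Angelopoulos, S.~Kamali, and K.~Shadkami. Online bin packing with predictions. arXiv:2102.03311, 2021.

\bibitem{acks} Y.~Azar, I.~R. Cohen, S.~Kamara, and B.~Shepherd. Tight bounds for online vector bin packing. In {\em Proc.\ STOC}, 2013.

\bibitem{ah} J.~Balogh, J.~B\'ek\'esi, G.~D\'osa, L.~Epstein, and A.~Levin. A new and improved algorithm for online bin packing. In {\em Proc.\ ESA}, 2018.

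\bibitem{card} J.~Balogh, J.~B\'ek\'esi, G.~D\'osa, L.~Epstein, and A.~Levin. Online bin packing with cardinality constraints resolved. {\em Journal of Computer and System Sciences}, 112:34--49, 2020.

\bibitem{lb1d} J.~Balogh, J.~B\'ek\'esi, G.~D\'osa, L.~Epstein, and A.~Levin. A new lower bound for classic online bin packing. {\em Algorithmica}, 83, 2021.

\bibitem{truly} J.~Balogh, I.~R. Cohen, L.~Epstein, and A.~Levin. Truly asymptotic lower bounds for online vector bin packing. In {\em Proc.\ APPROX/RANDOM}, 2021.

\bibitem{bc} N.~Bansal and I.~R. Cohen. An asymptotic lower bound for online vector bin packing. arXiv:2007.15709, 2020.

\bibitem{bek} N.~Bansal, M.~Eli\'a\v{s}, and A.~Khan. Improved approximation for vector bin packing. In {\em Proc.\ SODA}, 2016.

\bibitem{bkkkm} H.-J. B\"ockenhauer, D.~Komm, R.~Kr\'alovi\v{c}, R.~Kr\'alovi\v{c}, and T.~M\"omke. On the advice complexity of online problems. In {\em Proc.\ ISAAC}, 2009.

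\bibitem{bkll} J.~Boyar, S.~Kamali, K.~S. Larsen, and A.~L\'opez-Ortiz. Online bin packing with advice. {\em Algorithmica}, 74, 2016.

\bibitem{ck} C.~Chekuri and S.~Khanna. On multidimensional packing problems. {\em SIAM Journal on Computing}, 33, 2004.

\bibitem{cpst} X.~Chen, J.~Pach, M.~Szegedy, and G.~Tardos. Delaunay graphs of point sets in the plane with respect to axis-parallel rectangles. {\em Random Structures \& Algorithms}, 34:11--23, 2009.

\bibitem{fgks} S.~P. Fekete, J.~Grosse-Holz, P.~Keldenich, and A.~Schmidt. Parallel online algorithms for the bin packing problem. arXiv:1910.03249, 2019.

\bibitem{ggjy} M.~R. Garey, R.~L. Graham, D.~S. Johnson, and A.~C.-C. Yao. Resource constrained scheduling as generalized bin packing. {\em Journal of Combinatorial Theory, Series A}, 21, 1976.

\bibitem{nv} B.~J. Nilsson and G.~Vujovic. Online two-dimensional vector packing with advice. arXiv:2204.10322, 2022.

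\bibitem{pb} N.~Pena and A.~Borodin. Parallel (and other) extensions of the deterministic online model for bipartite matching and max-sat. arXiv:1608.03182, 2016.

\bibitem{ray} A.~Ray. There is no APTAS for 2-dimensional vector bin packing: Revisited. {\em Information Processing Letters}, 183:106430, 2024.

\bibitem{woeginger} G.~J. Woeginger. There is no asymptotic PTAS for two-dimensional vector packing. {\em Information Processing Letters}, 64, 1997.

\end{thebibliography}
}

\end{document}
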